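# Lower bounds for removing look-ahead bias from least squares Monte Carlo by leaving paths out

Claude

*Autonomous unpublished manuscript*

**Abstract.** The leave-one-out least squares Monte Carlo (LOOLSM) algorithm of Woo, Liu and Choi aims at a low-biased Bermudan option price while keeping one cash flow per path and regressing on all paths but one. We determine how far these aims are compatible. We consider algorithms with $I\ge3$ exercise dates that average over $N$ independent paths, keep $K$ cash flows per path, and fit every regression on at least $d$ paths chosen before the simulation. If such an algorithm is low-biased in every model, then
$$\frac dN\le 1-\frac1K+\frac{4}{K(I-1)}.$$
Thus $K$-fold cross-fitting has the optimal training fraction as $I$ grows. For $K=1$ and $N\ge I$, the largest possible $d$ is of order $N/I$. Over an explicit family of models, the worst suboptimal bias of the best such algorithm with $K=1$ is $\min\{\log N,2\log I\}+O(\log\log I)$ times that of the two-pass method. These are worst-case results and do not measure the bias in market models.

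**Keywords:** Bermudan option, Least squares Monte Carlo, Look-ahead bias, Cross-fitting, Caccetta–Häggkvist conjecture

## 1. Introduction

A Bermudan option is priced by simulation in two steps: an exercise rule is estimated, and its payouts are averaged. The least squares Monte Carlo (LSM) algorithm of Longstaff and Schwartz (2001) uses the same paths for both. Errors in the rule lower the price, which is called suboptimal bias. Dependence of the rule on the future of the path being valued can raise the price, which is called look-ahead bias. A buyer who wants a conservative valuation must remove the latter. The two-pass method does so with a second set of paths, but path generation is often the most expensive part of pricing.

### 1.1. Look-ahead bias and the reuse of paths

Woo, Liu and Choi (2024) avoid the second simulation by omitting each path from its own regression. Their LOOLSM algorithm extends the low estimator of Broadie and Glasserman (1997) and costs little more than LSM. They present its price as low-biased, and they analyze its distance from the LSM price in terms of the ratio $M/N$ of regressors to paths.

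Omitting a path removes its direct influence on its own exercise decision. The path still influences the decisions of other paths, however, and their cash flows enter its regressions at earlier dates. One might hope to repair this by omitting a few more paths, by changing the omitted paths from date to date, or by keeping a few versions of each cash flow. This study asks what any such repair can achieve.

### 1.2. Contribution of this study

We consider algorithms whose training sets are fixed in advance and whose price is an equally weighted average over all paths. We call an algorithm *conservative* if it is low-biased in every model. For $I\ge3$ we prove three results.

First, an algorithm is conservative exactly when no chain of regressions returns information to the path being valued. In a limit of explicit models, the fraction of LSM's bias that it retains equals the fraction of paths with such a chain (Theorem 1). For LOOLSM this fraction is one.

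Second, with $K$ cash flows per path and at least $d$ paths in every regression, the smallest possible retained fraction is $\max\{0,1-K(1-d/N)\}$, up to an error of $4/(I-1)$ (Theorem 2). This is the main result.

Third, with one cash flow per path, unequal training sizes cannot keep the suboptimal bias within a constant factor of the two-pass bias. Over a family of test models, the best factor for a conservative algorithm is $\min\{\log N,2\log I\}+O(\log\log I)$ (Theorem 3).

Earlier corrections of look-ahead bias subtract an approximation of it (Fries, 2005; Kan and Reesor, 2012). The lower bounds of Glasserman and Yu (2004) and Belomestny (2011) concern estimation error, and those of Nachum, Urbanke and Weinberger (2026) concern the mean squared error of cross-validation. The closest idea appears in boosting. Prokhorenkova et al. (2018) show that leave-one-out target statistics leak, and they prevent leakage across rounds by ordering the observations. The ordered scheme below adapts their principle. We know of no earlier lower bound over all choices of training sets.

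The problem also has a graph-theoretic side. When $K=1$ and the training sets do not depend on the date, it is the problem of Caccetta and Häggkvist (1978) on short directed cycles. The order $N/I$ is known in that case (Chvátal and Szemerédi, 1983; Shen, 2002). Those results do not apply when the digraph changes with the date, because the digraph of one date may then contain short cycles. De Andrade et al. (2025) study algorithmic questions about time-respecting cycles. Our Lemma 1 supplies a degree bound for them.

Section 2 defines the algorithms. Sections 3 and 4 treat look-ahead bias and suboptimal bias, Section 5 covers other regression estimators, and Section 6 concludes. The proofs are in the appendices.

## 2. Method

We use the following notation.

- The exercise dates are $1,\dots,I$, with $I\ge3$. The Markov state is $S^{[i]}$ and the discounted payout is $Z^{[i]}\in[0,1]$.
- The true price is $V=\sup_\tau\mathbb E[Z^{[\tau]}]$, taken over stopping times with values in $\{1,\dots,I\}$.
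- There are $N\ge2$ independent paths, indexed by $n$ or $m$.
- Logarithms are natural unless a base is shown.

### 2.1. Regression schemes

In a *scheme*, path $n$ has $K$ *accounts* $(n,1),\dots,(n,K)$, each holding one cash flow. For every account $a$ and date $i<I$, the scheme specifies a *training set* $A_a^{[i]}$. This is a set of accounts, at most one from each path. It depends neither on the model nor on the simulated values.

For $a=(n,k)$, the backward induction is
$$
Y_a^{[I]}=Z_n^{[I]},\qquad
Y_a^{[i]}=\begin{cases}Z_n^{[i]}&\text{if } Z_n^{[i]}>C_a^{[i]},\\ Y_a^{[i+1]}&\text{otherwise.}\end{cases}
$$
Here $C_a^{[i]}$ is the least squares prediction at $S_n^{[i]}$, in a given basis, from the observations $(S_m^{[i]},Y_{(m,l)}^{[i+1]})$ with $(m,l)\in A_a^{[i]}$. If the prediction is not determined, as with an empty training set, the account continues. The first account of each path is used for pricing:
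$$\hat V=\frac1N\sum_{n=1}^N Y_{(n,1)}^{[1]}.$$

The *training size* of the scheme is $d=\min_{a,i}|A_a^{[i]}|$, where the minimum includes the unpriced accounts. The scheme is *conservative* if $\mathbb E[\hat V]\le V$ for every model and every basis.

### 2.2. Examples

- **LSM** has $K=1$ and $d=N$.
- **LOOLSM** has $K=1$ and $d=N-1$. The modified version analyzed by Woo, Liu and Choi regresses on the LSM cash flows and has $K=2$.
- **Cross-fitting** (see, e.g., Chernozhukov et al., 2018) splits the paths into $K$ folds. It values each fold with the rule from a complete LSM run on the other folds. It has $K$ accounts per path and $d=N-\lceil N/K\rceil$.
- The **cyclic scheme** has $K=1$ and trains path $n$ on paths $n+1,\dots,n+d$ modulo $N$.
- The **ordered scheme** has $K=1$ and trains path $n$ on paths $1,\dots,n-1$.

## 3. Lower bounds on look-ahead bias

### 3.1. Measuring the retained bias

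The paths that can influence $Y_a^{[i]}$ form a set $R_a^{[i]}$, defined by
$$
R_{(n,k)}^{[I]}=\{n\},\qquad R_a^{[i]}=R_a^{[i+1]}\cup\bigcup_{b\in A_a^{[i]}}R_b^{[i+1]}. \tag{1}
$$
Call path $n$ *clean* if $n\notin R_b^{[i+1]}$ for all $i<I$ and all $b\in A_{(n,1)}^{[i]}$. Let $\lambda$ be the fraction of paths that are not clean.

A toy example shows how indirect influence becomes foresight. Run LOOLSM with two paths, three dates and a constant regressor. Exercise pays $0.45$ at date 1 and $0.4$ at date 2. At maturity, path 2 pays $0.5$.

If path 1 pays $1$ at maturity, both paths continue throughout. If it pays $0$, path 2 exercises at date 2. Path 1 then sees a continuation value of $0.4$ at date 1 and exercises. It therefore holds the option exactly when its own final payout is high.

The same mechanism works along chains of any length. For $0<\varepsilon\le1$ and $0<\eta\le\frac12$, define the model $\mathcal P(\varepsilon,\eta)$ as follows. The state is constant before maturity, and
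$$
Z^{[i]}=\tfrac12-\eta\,(2N)^{i-I}\quad(i<I),\qquad
Z^{[I]}=\begin{cases}0\text{ or }1&\text{with probability }\varepsilon/2\text{ each},\\ \frac12&\text{otherwise.}\end{cases} \tag{2}
$$
The basis is the constant function. The true price and every continuation value equal $\frac12$. Hence the basis is exact, and the continuation value never ties with the payout.

**Theorem 1.** *In the model $\mathcal P(\varepsilon,\eta)$, every scheme satisfies*
$$
\frac{\lambda\varepsilon}{4}(1-2N\varepsilon)-\eta\ \le\ \mathbb E[\hat V]-V\ \le\ \frac{\lambda\varepsilon}{4}. \tag{3}
$$
*A scheme is conservative if and only if $\lambda=0$.*

LSM has $\lambda=1$. As $\varepsilon\to0$ and $\eta/\varepsilon\to0$, the bias of a scheme divided by the bias of LSM therefore tends to $\lambda$.

Both versions of LOOLSM also have $\lambda=1$, since path $n$ trains at date 1 on a cash flow that was trained on path $n$ at date 2. This does not contradict the convergence theorem of Woo, Liu and Choi. That theorem bounds the difference between the LSM and LOOLSM prices, and bias common to both cancels in the difference.

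### 3.2. Main result

The bound comes from a count. A clean path needs $d$ training accounts that it has not influenced, while an account trained on $d$ paths is free of the influence of at most $N-d$ paths. The priced accounts of clean paths turn out to be of little use for training, because a chain through them can never repeat a path. In a conservative scheme the other $(K-1)N$ accounts must do almost all the work. This suggests $Nd\lesssim(K-1)N(N-d)$, that is, $d\lesssim N(1-1/K)$.

**Theorem 2.** *Let $I\ge3$.*

(i) *Every scheme with $K$ accounts per path and training size $d$ satisfies*
$$\lambda\ \ge\ 1-K\Big(1-\frac dN\Big)-\frac4{I-1}.$$

(ii) *For every $K\ge1$ and $0\le d\le N$, some scheme with these parameters has $\lambda\le\max\{0,1-K(1-d/N)\}$.*

(iii) *The largest training size $d_K^*$ of a conservative scheme satisfies*
$$
N-\Big\lceil\frac NK\Big\rceil\le d_K^*\le N-\frac NK+\frac{4N}{K(I-1)},
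\qquad
\Big\lfloor\frac{N-1}{I-1}\Big\rfloor\le d_1^*\le\frac{4N}{I}.
$$

In particular, a conservative scheme with the leave-one-out training size $N-1$ needs $K\ge N(1-4/(I-1))$. Table 1 evaluates (iii) at the dimensions of the put option experiment of Woo, Liu and Choi.

**Table 1.** Bounds on $d_K^*$ for $N=40{,}000$ and $I=50$. LOOLSM uses $K=1$ and $d=39{,}999$.

| $K$ | Attained | Upper bound |
|---|---|---|
| 1 | 816 | 3,200 |
| 2 | 20,000 | 21,632 |
| 5 | 32,000 | 32,653 |
| 10 | 36,000 | 36,326 |

The exact value of $d_1^*$ is tied to the Caccetta–Häggkvist conjecture. The conjecture says that a digraph with $N$ vertices and minimum out-degree $d\ge1$ has a directed cycle of length at most $\lceil N/d\rceil$. A date-independent scheme with $K=1$ is conservative exactly when its digraph has no cycle shorter than $I$. Proving $d_1^*=\lfloor (N-1)/(I-1)\rfloor$ for all $N$ and $I$ would therefore prove the conjecture.

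Above the threshold, the overvaluation can reach the order $M/N$ that LOOLSM was designed to remove.

**Corollary 1.** *Fix $I$, $K$ and $\delta\in(0,1]$ with $\lambda_0=1-K(1-\delta)-4/(I-1)>0$. Let $N\to\infty$ with $M\log N=o(N)$. There are models, depending only on $N$, $M$ and $I$, with an exact basis of $M$ regressors, in which all schemes with $K$ accounts per path and $d\ge\delta N$ satisfy*
$$\mathbb E[\hat V]-V\ \ge\ \Big(\frac{\lambda_0}{32}-o(1)\Big)\frac MN .$$

## 4. Suboptimal bias with one cash flow per path

For $K=1$, Theorem 2 forces some training set to be small. It leaves open whether a few small training sets have much effect on the price. We now measure that effect. Write $A_i(n)$ for the set of training paths of $n$ at date $i$, and let $d_i(n)=|A_i(n)|$.

For $i<I$, let $\mathcal Q_i$ be the following model. Exercise at date $i$ pays a uniform random amount in $[0,1]$. Maturity pays an independent fair coin in $\{0,1\}$, revealed only at maturity. All other dates pay zero. The constant basis is again exact, and $V=\frac58$.

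Exercising above a threshold $C\in[0,1]$ is worth
$$\frac C2+\frac{1-C^2}2=\frac58-\frac12\Big(C-\frac12\Big)^2 .$$
In a conservative scheme, the threshold of path $n$ is the mean of $d_i(n)$ coins from other paths. An empty training set acts as $C=1$. Therefore
$$
V-\mathbb E[\hat V]=\frac{\psi_i}{8N},\qquad \psi_i=\sum_{n=1}^N\frac1{\max\{1,d_i(n)\}}.
$$
The two-pass method with $N$ extra paths loses $1/(8N)$, so $\psi_i$ is the factor by which the suboptimal bias increases.

**Theorem 3.** *Let $\Psi(N,I)$ be the minimum of $\max_{i<I}\psi_i$ over conservative schemes with $K=1$. There is an absolute constant $c$ such that, for all $N\ge2$ and $I\ge3$,*
$$
\min\{\log N,2\log I\}-10\log\log I-c\ \le\ \Psi(N,I)\ \le\ \min\{\log N,2\log I\}+16 .
$$

When $N\le I^2$, the ordered scheme attains the upper bound. For larger $N$ we use two groups of paths whose training sets move with the date.

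Dependence on the date gives an exponential gain. Aharoni et al. (2023, Theorem 1.3) prove that a digraph with positive out-degrees $d(n)$ has a directed cycle of length at most $2\sum_n1/(d(n)+1)$. A conservative date-independent scheme with $K=1$ and nonempty training sets thus has $\psi_i\ge I/2$. Our construction also has nonempty training sets, and it gives $2\log I+16$.

A second account removes the logarithm. For even $N$, two-fold cross-fitting has factor $2$ in every $\mathcal Q_i$.

## 5. Extension to other regression estimators

Theorems 1 and 2 use only two properties of least squares. The prediction depends only on the training observations and the current state. When all training states equal the current state, the prediction is the sample mean.

Both theorems therefore hold for ridge regression and LASSO with an unpenalized intercept. They also hold for weighted least squares with positive weights determined by the state, and for normalized kernel regression. Replacing least squares with any of these does not allow larger training sets.

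## 6. Conclusion

For schemes with training sets fixed in advance, a low-bias guarantee with $K$ cash flows per path requires some regression to leave out nearly a fraction $1/K$ of the paths when there are many dates. Cross-fitting meets this bound without extra simulation. With a single cash flow, the guarantee costs a logarithmic factor in suboptimal bias, whose leading constant is given by Theorem 3.

The model (2) depends on $N$ and $I$ and has very small continuation premiums. Our results are thus compatible with the good numerical performance reported for LOOLSM. They count cash flows and not running time. They do not cover additive bias corrections or training sets chosen from realized cash flows.

## Appendix A. Proof of Theorem 1

By backward induction, $Y_a^{[i]}$ is a function of the paths in $R_a^{[i]}$, and this set contains the path of $a$. If $n$ is clean, all training observations of $(n,1)$ are therefore functions of the other paths. Conditional on those paths, the exercise date of $(n,1)$ is a stopping time for path $n$. Hence $\mathbb E[Y_{(n,1)}^{[1]}]\le V$, and a scheme with $\lambda=0$ is conservative.

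Now consider $\mathcal P(\varepsilon,\eta)$. Put $\xi_n=Z_n^{[I]}$ and $\eta_i=\eta(2N)^{i-I}$ for $i\le I$. Let $H_n$ be the event that $(n,1)$ continues at every date before maturity. Then
$$-\eta\le Y_{(n,1)}^{[1]}-\tfrac12-(\xi_n-\tfrac12)\mathbf 1_{H_n}\le0,$$
and
$$
\mathbb E\big[(\xi_n-\tfrac12)\mathbf 1_{H_n}\big]=\frac\varepsilon4\Delta_n,\qquad
\Delta_n=\mathbb P[H_n\mid\xi_n=1]-\mathbb P[H_n\mid\xi_n=0]. \tag{4}
$$
If $n$ is clean, $H_n$ is independent of $\xi_n$, so $\Delta_n=0$. Since $\Delta_n\le1$ always, (3) follows once we show that $\Delta_n\ge1-2N\varepsilon$ when $n$ is not clean.

Let $E_n$ be the event that $\xi_m=\frac12$ for all $m\ne n$. It is independent of $\xi_n$ and has probability at least $1-N\varepsilon$. On $E_n\cap\{\xi_n=1\}$, backward induction shows that all cash flows are at least $\frac12$ and that no account exercises early. Thus $H_n$ occurs.

On $E_n\cap\{\xi_n=0\}$, all cash flows are at most $\frac12$. We claim that
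$$n\in R_a^{[i]}\quad\Longrightarrow\quad Y_a^{[i]}\le\tfrac12-\eta_i .$$
This holds for $i=I$. Assume it for $i+1$, and let $n\in R_a^{[i]}$. If some $b\in A_a^{[i]}$ has $n\in R_b^{[i+1]}$, then
$$C_a^{[i]}\le\frac12-\frac{\eta_{i+1}}N=\frac12-2\eta_i<Z^{[i]}, \tag{5}$$
so $a$ exercises and receives $\frac12-\eta_i$. Otherwise $n\in R_a^{[i+1]}$ by (1), and both possible values of $Y_a^{[i]}$ are at most $\frac12-\eta_i$. This proves the claim.

If $n$ is not clean, (5) applies to $a=(n,1)$ at some date, so $H_n$ fails on $E_n\cap\{\xi_n=0\}$. Thus $\Delta_n\ge2\mathbb P[E_n]-1\ge1-2N\varepsilon$, which proves (3).

Finally, if $\lambda>0$ then $\lambda\ge1/N$. With $\varepsilon=1/(4N)$ and $\eta=1/(64N^2)$, the lower bound in (3) is positive, so the scheme is not conservative. $\square$

## Appendix B. Proofs of Theorem 2 and Corollary 1

We first prove a counting lemma. Its cut-and-splice argument is similar in spirit to those used for monotone computation (Jerrum and Snir, 1982).

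**Lemma 1.** *Let $r\ge1$, and let $U_0\neq\emptyset,U_1,\dots,U_r$ be subsets of a set with at most $s$ elements. For $1\le j\le r$, suppose that each element of $U_{j-1}$ has at least $y$ designated successors in $U_j$. If every walk $x_0\in U_0,x_1,\dots,x_r$ along successors has distinct entries, then $y\le4s/(r+1)$.*

*Proof.* Assume $y>0$. Call a family of words of length $r$ *admissible* if no word repeats a letter and the family is closed under splicing. The latter means that, whenever two words agree at a position, the word that follows the first up to that position and the second afterwards is also in the family.

We show by induction that an admissible family on at most $s$ letters has at most $\frac14(4s/r)^r$ words. This is clear for $r=1$. For $r\ge2$, put $p=\lceil r/2\rceil$ and $q=\lfloor r/2\rfloor$. The subwords at the even positions form an admissible family of length $q$.

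Fix one such subword. For each odd $j$, let $P_j$ be the set of letters at position $j$ in its completions. These $p$ sets are disjoint. Indeed, if a letter belonged to $P_j$ and $P_{j'}$ with $j<j'$, splicing the two completions at position $j+1$ would repeat it. The number of completions is therefore at most $\prod_j|P_j|\le(s/p)^p$.

Convexity of $x\log x$ gives $p^pq^q\ge(r/2)^r$, and $4^q\le2^r$. The size of the family is thus at most
$$\frac14\Big(\frac{4s}q\Big)^q\Big(\frac sp\Big)^p\le\frac14\Big(\frac{4s}r\Big)^r .$$

The words $(x_1,\dots,x_r)$ given by walks from a fixed $x_0$ form an admissible family with at least $y^r$ members. Since $(1+1/r)^r\le4$, we obtain $y^r\le(4s/(r+1))^r$. $\square$

*Proof of Theorem 2.* (i) Let $G$ be the set of clean paths and $g=|G|$. Call the accounts $(m,1)$ with $m\in G$ *marked*. For $n\in G$, let $u_n$ be the number of unmarked accounts $a$ with $n\notin R_a^{[I-1]}$. Every $R_a^{[I-1]}$ has at least $d$ elements, so
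$$\sum_{n\in G}u_n\le(KN-g)(N-d). \tag{6}$$

Fix $n\in G$. Put $U_0=\{n\}$ and
$$U_j=\{m\in G:\ n\notin R_{(m,1)}^{[j+1]}\},\qquad 1\le j\le I-2 .$$
The successors of $m\in U_{j-1}$ are the paths of the marked accounts in $A_{(m,1)}^{[j]}$.

Every $a\in A_{(m,1)}^{[j]}$ satisfies $n\notin R_a^{[j+1]}$. For $j=1$ this holds because $n$ is clean, and for $j>1$ it follows from (1). Hence the successors lie in $U_j$. Also $R_a^{[I-1]}\subseteq R_a^{[j+1]}$, so at most $u_n$ of these accounts are unmarked. Thus $m$ has at least $d-u_n$ successors.

Consider a walk $m_0,\dots,m_{I-2}$. For $j<j'$, repeated use of (1) gives $m_{j'}\in R_{(m_{j+1},1)}^{[j+2]}$. This set does not contain $m_j$, because $m_j$ is clean. So the entries are distinct, and Lemma 1 gives
$$u_n\ge d-\frac{4g}{I-1}.$$
Substituting into (6) and cancelling $gd$, we obtain
$$gN\le KN(N-d)+\frac{4g^2}{I-1}.$$
Divide by $N^2$ and use $1-\lambda=g/N\le1$.

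(ii) Choose sets of paths $B_1,\dots,B_K$, each of size $N-d$, whose union has size $\min\{N,K(N-d)\}$. At every date, train $(n,k)$ on $\{(m,k):m\notin B_k\}$. By (1), $R_{(m,k)}^{[i]}$ avoids $B_k$ whenever $m\notin B_k$. For each $n$ in the union, choose $k$ with $n\in B_k$, and renumber the accounts of $n$ so that this one is priced. Every path in the union is then clean.

(iii) The bounds for general $K$ follow from (i), (ii) and Theorem 1.

For $K=1$, define a *chain* to be a sequence $n_0,\dots,n_r$ with $n_j\in A_{i_j}(n_{j-1})$ for dates $i_1<\dots<i_r<I$. By (1) and Theorem 1,
$$\text{a scheme with $K=1$ is conservative if and only if no chain repeats a path.} \tag{7}$$
Lemma 1 with $r=I-1$ and $s=N$ gives $d\le4N/I$. In the cyclic scheme, a chain advances by between $1$ and $d$ at each of at most $I-1$ steps. It cannot repeat a path if $(I-1)d\le N-1$. $\square$

*Proof of Corollary 1.* Take (2) with $\varepsilon=M/(4N)$ and $\eta=N^{-2}$. Add to the state an independent label, uniform on $\{1,\dots,M\}$ and known from date 1. Use the $M$ label indicators as the basis.

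Fix a small $\theta>0$. Consider the event that each label occurs on at most $(1+\theta)N/M$ paths, and on at least $(1-\theta)\delta N/M$ paths of every training set. By the Chernoff and union bounds, it fails with probability at most
$$M(1+KNI)\exp\big(-\theta^2\delta N/(3M)\big)=o(1).$$

Conditional on labels in this event, the scheme splits into $M$ schemes with a constant basis. Each has training fraction at least $\delta(1-2\theta)$. By Theorem 2(i), each has $\lambda\ge\lambda_0-2K\theta$.

The proof of (3) applies to a class of $N'\le N$ paths, with the factor $1-2N'\varepsilon\ge(1-\theta)/2$. Averaging over the classes, the conditional bias is at least
$$(\lambda_0-2K\theta)(1-\theta)\frac M{32N}-\eta .$$
For all other labels, (4) shows that it is at least $-\varepsilon/4-\eta$. Let $N\to\infty$ and then $\theta\to0$. $\square$

## Appendix C. Proof of Theorem 3

Throughout, $K=1$ and $T=I-1$.

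### C.1. Upper bound

The ordered scheme is conservative by (7), and it has $\psi_t=1+\sum_{j<N}1/j\le\log N+2$. This settles the case $N\le I^2$.

If $N>I^2$, then $b=\lfloor N/(4T+2)\rfloor\ge1$. Split the paths into two sides, each with blocks $1,\dots,2T+1$. The first $2T$ blocks of each side have $b$ paths, and the last has at least $b$. At date $t$, use the following training sets.

- A path in block $j\le T+t$ trains on blocks $j+1,\dots,T+t+1$ of its own side.
- Every other path trains on blocks $1,\dots,T$ of the opposite side.

A step at date $t$ ends in a block of index at most $T+t+1$. That block follows the first rule at every later date. After its first step, a chain therefore stays on one side and moves to strictly higher blocks. The first step either also moves higher or leaves the original side for good. By (7), the scheme is conservative.

Since $N<(4T+2)(b+1)\le12Tb$,
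$$\psi_t\le2\sum_{j=1}^{2T}\frac1j+\frac N{Tb}\le2\log I+16 .$$

### C.2. Lower bound

Fix a conservative scheme. The plan is to find two groups of paths that train almost separately for a long time, and to show that each contributes about $\log T$.

For a set $U$ of paths and an integer $x\ge1$, let $\nu_t(U,x)$ be the number of $n\in U$ with $d_t(n)<x$. We omit $U$ when it is the set of all paths. We will use
$$\psi_t\ge\sum_{n\in U}\frac1{d_t(n)+1}=\sum_{x\ge1}\frac{\nu_t(U,x)}{x(x+1)} \tag{8}$$
and, for real $x_0\ge1$ and $X>0$,
$$\sum_{x_0\le x\le X}\frac1{x+1}\ge\log\frac X{3x_0},\qquad\sum_{x\ge x_0}\frac{x_0}{x(x+1)}\le1 . \tag{9}$$

Call a family $(U_t)_{t\in J}$ of sets of paths *closed* if $\{n\}\cup A_t(n)\subseteq U_{t'}$ whenever $t<t'$ are in $J$ and $n\in U_t$.

**Lemma 2.** *Let $(U_t)_{t\in J}$ be closed, with $x\le|U_t|\le s$ for all $t\in J$. For $y>0$, at most $4s/y$ dates $t\in J$ satisfy $\nu_t(U_t,x)\le x-y$.*

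*Proof.* Suppose there are such dates, and call them $t_0<\dots<t_r$. Then $y\le x\le s$, which settles the case $r=0$.

Let $U'_j=\{n\in U_{t_j}:d_{t_j}(n)\ge x\}$. These sets are nonempty, and all lie in $U_{t_r}$. A path in $U'_{j-1}$ has at least $x$ training paths at date $t_{j-1}$. All of them lie in $U_{t_j}$, so at least $y$ lie in $U'_j$. By (7) and Lemma 1, $r+1\le4s/y$. $\square$

Put $L=\log T$. We may assume that $T$ exceeds a large absolute constant, since $c$ absorbs the remaining cases. All implied constants below are absolute.

*Step 1: a scale with few small training sets.* Let $D_0=\max\{1,N/T^2\}$ and $\Lambda=\sum_{D_0\le x\le N}1/(x+1)$. Then
$$\min\{\log N,2L\}-\log3\le\Lambda\le3L .$$
If some $\psi_t\ge\Lambda-1$, we are done.

Otherwise, average (8) over the dates. For some integer $D\in[D_0,N]$, the average of $\nu_t(D)/D$ is at most $1-1/\Lambda\le1-2\gamma$, where $\gamma=1/(6L)$. By Markov's inequality, at least $\gamma T$ dates satisfy
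$$\nu_t(D)\le(1-\gamma)D . \tag{10}$$
Keep only these dates and renumber them $1,\dots,T_0$. Chains on the retained dates still cannot repeat a path.

Call $n$ *active* at $t$ if $d_t(n)\ge D$. By (10), a path active at $t<T_0$ has at least $\gamma D$ training paths that are active at $t+1$.

*Step 2: two families with no common active path.* Let $\kappa=N/(\gamma D)\le6LT^2$ and $q=\lceil2\log_2\kappa\rceil=O(L)$. Draw $2^q$ paths independently and uniformly, and let $H$ consist of those active at date 2.

For a path $n$ active at date 1, the set $A_1(n)$ misses $H$ with probability at most $(1-1/\kappa)^{\kappa^2}<1/\kappa$. The expected number of active paths that miss $H$ is thus less than $\gamma D$. Counting the inactive paths by (10), we can fix $H$ so that $A_1(n)$ meets $H$ for more than $N-D$ paths $n$. In particular, $1\le|H|\le2^q$.

Let $\ell=\lfloor(T_0-2)/q\rfloor=\Omega(T/L^2)$, and put $t_j=2+j\ell$ for $0\le j\le q$. Write $U_{p,t}(v)$ for the set of endpoints of chains from $v$ with dates in $[p,t)$, including $v$ itself.

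Suppose that, for every $1\le j\le q$ and all paths $v,w$ active at $t_{j-1}$, the sets $U_{t_{j-1},t_j}(v)$ and $U_{t_{j-1},t_j}(w)$ share a path active at $t_j$. Pair the elements of $H$, pairing a leftover element with itself, and replace each pair by such a common path. After $q$ rounds we have a single path $u$, active at $t_q$, that all of $H$ reaches with dates in $[2,t_q)$.

More than $N-D$ paths then reach $u$ by a chain with at least one step and dates before $t_q$. Since $|A_{t_q}(u)|\ge D$, one of them belongs to $A_{t_q}(u)$. This produces a chain that repeats a path, contradicting (7).

Hence there are a date $p$ and paths $v_1,v_2$, active at $p$, such that the sets $U_t^k=U_{p,t}(v_k)$, $k=1,2$, share no active path at $t=p+\ell$. They share no active path at any $t\in(p,p+\ell]$, because an active path has a training path active at the next date. Both families are closed on this interval, and their sizes lie in $[D,N]$.

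*Step 3: the contribution of each family.* Since $N/D\le T^2$, each size falls into one of $O(L)$ dyadic ranges. There are therefore a set of dates $J\subseteq(p,p+\ell]$ and numbers $s_1,s_2$ with
$$|J|=\Omega(T/L^4),\qquad s_k/2\le|U_t^k|\le s_k\quad(t\in J,\ k=1,2).$$

Fix $k$. By (10), Lemma 2 with $x=D$ and $y=\gamma D$ gives $D\le24Ls_k/|J|$. Now put
$$y=\frac{4Ls_k}{|J|},\qquad x_0=D+y\le\frac{28Ls_k}{|J|},$$
and let $W_t^k$ be the set of paths in $U_t^k$ that are active at $t$.

For each integer $1\le x\le s_k/2$, Lemma 2 shows that $\nu_t(U_t^k,x)>x-y$ for all but a fraction $1/L$ of the dates in $J$. Where this inequality holds, $\nu_t(W_t^k,x)\ge x-x_0$, since fewer than $D$ paths are inactive. By (8) and (9),
$$
\begin{aligned}
\frac1{|J|}\sum_{t\in J}\sum_{n\in W_t^k}\frac1{d_t(n)+1}
&\ge\Big(1-\frac1L\Big)\sum_{x_0\le x\le s_k/2}\frac{x-x_0}{x(x+1)}\\
&\ge\Big(1-\frac1L\Big)\Big(\log\frac{s_k}{6x_0}-1\Big)\\
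&\ge L-5\log L-O(1).
\end{aligned}
$$
The sets $W_t^1$ and $W_t^2$ are disjoint. Adding their contributions, some $t\in J$ has
$$\psi_t\ge2\log I-10\log\log I-O(1).\qquad\square$$
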